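# A Counting Proof That Distribution Learning Has No Scale Sensitive Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks come with a combinatorial dimension that tells which classes are learnable. Lechner and Ben-David (2026) proved that distribution learning in total variation distance has no such dimension, not even a *scale sensitive* one. Their proof analyses posterior distributions over hyperplane sections of balls of growing dimension. This paper replaces that analysis by counting. Over a domain with continuum many points, a learner has at most continuum many outputs. A short construction gives more than continuum many pairwise singular distributions on such a domain, and one of them must be at distance 1 from every output. The theorem follows for every slack factor, in both the realizable and the 2-agnostic case.

**Keywords:** distribution learning, scale sensitive dimensions, compactness, singular measures.

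## 1. Introduction

We consider the problem of learning an unknown member of a class of distributions, up to small total variation distance, from an i.i.d. sample. For binary classification, learnability is decided by the VC-dimension (Blumer et al., 1989). For agnostic regression it is decided by the fat-shattering dimension (Alon et al., 1997), which is *scale sensitive*: it takes one value for each level of accuracy.

Distribution learning has no dimension of either kind. Lechner and Ben-David (2024) ruled out scale invariant dimensions, and Lechner and Ben-David (2026) ruled out scale sensitive ones. The second result rests on a class that cannot be learned although each of its countable subclasses can. Most of the work lies in showing that the whole class cannot be learned.

We give a class for which this step follows from Cantor's theorem. It needs no geometry, prior, posterior or integration. The conclusion is also stronger: each learner, measurable or not, fails on a single target for every sample of every size.

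### 1.1. Related Work

The closest work, and the only earlier proof of the theorem that we know, is that of Lechner and Ben-David (2026). We keep three of their ideas and prove each in full below:

- A dimension forces a countable compactness property (their Lemma 9).
- Countable classes of pairwise singular distributions are learnable (their Lemma 12).
- One distribution can be close to only a few members of a pairwise singular class (a step in their Theorem 22).

We replace their hyperplane construction, their Bayesian lower bound, and the posterior computation that connects the two.

The ingredients of our class are classical. Describing a set through its small subsets is the device behind the independent families of Hausdorff (1936). Our "large" sets form the usual fine filter on the countable subsets of a set (see Jech, 2003). Pairwise singular families that cannot be separated all at once have also been studied at length, for example by Maharam (1982), Mauldin et al. (1983) and Pantsulaia (2003). We claim no novelty for the existence of very large singular families, or for cardinality as an obstacle to separating them. The contribution is the observation that they give the learning lower bound directly.

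Cardinality affects learnability in other tasks too, including expectation maximization (Ben-David et al., 2017) and proper positive-only learning (Ben-David et al., 2026). Those works prove independence from ZFC, whereas everything here is proved in ZFC. Hanneke et al. (2026) rule out scale sensitive dimensions for a different task, learning with multiple correct answers.

### 1.2. Outline of the results

Section 3 states the main theorem (Theorem 5) and reduces it to a counterexample (Theorem 6). Section 4 gives the counting bound. Section 5 constructs the class and completes the proof.

The σ-algebra of that class is not a standard Borel one, which the setting of Lechner and Ben-David (2026) allows. Their own example is Euclidean, so Section 6 recovers this feature as well, by a separate short argument with graphs of polynomials. Like their proof, that argument concerns measurable learners. Appendix A shows that a Euclidean counterexample of this strength needs some such restriction. Neither Section 6 nor the appendix is used for the main theorem.

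## 2. Setup

### 2.1. Distribution Learning

A domain is a measurable space $(\mathcal X,\Sigma)$, and $\Delta(\mathcal X)$ is the set of probability measures on it. A class is a subset $\mathcal C\subseteq\Delta(\mathcal X)$. A learner is any map $\mathcal A:\mathcal X^*\to\Delta(\mathcal X)$, where $\mathcal X^*=\bigcup_{m\ge1}\mathcal X^m$. Its error is measured by

$$d_{\mathrm{TV}}(p,q)=\sup_{B\in\Sigma}|p(B)-q(B)|.$$

**Definition 1 (learnability)** *A class $\mathcal C$ is* $\varepsilon$-weakly learnable *if for each $\delta\in(0,1)$ there are $m$ and $\mathcal A$ such that*

$$\mathbb P_{S\sim p^m}\big[d_{\mathrm{TV}}(\mathcal A(S),p)\le\varepsilon\big]\ge1-\delta\qquad\text{for all }p\in\mathcal C.$$

*This is the* realizable *case. In the* 2-agnostic *case, $p$ ranges over all of $\Delta(\mathcal X)$ and the permitted error is $2\inf_{q\in\mathcal C}d_{\mathrm{TV}}(p,q)+\varepsilon$. In either case,* PAC learnable *means $\varepsilon$-weakly learnable for all $\varepsilon\in(0,1)$.*

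### 2.2. Pairwise singular classes

A class is *pairwise singular* if for any two distinct members $p,q$ there is $B\in\Sigma$ with $p(B)=1$ and $q(B)=0$. Throughout, "countable" includes "finite".

**Lemma 2** *For a countable pairwise singular class $\{p_1,p_2,\dots\}$, listed without repetition, there are disjoint sets $E_i\in\Sigma$ with $p_i(E_i)=1$.*

**Proof** For $i<j$, choose $E_{ij}\in\Sigma$ with $p_i(E_{ij})=1$ and $p_j(E_{ij})=0$, and let $E_{ji}$ be its complement. Take $E_i=\bigcap_{j\ne i}E_{ij}$. ∎

## 3. Scale sensitive dimension

The following notion is Definition 8 of Lechner and Ben-David (2026).

**Definition 3** *A* scale sensitive dimension with slack factor $c$ *consists of a countable set $W_\varepsilon$ of properties of classes for each $\varepsilon\in(0,1)$, subject to three conditions.*

1. *A class with all the properties in $W_\varepsilon$ is not $\varepsilon$-weakly learnable.*
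2. *A class lacking some property in $W_\varepsilon$ is $c\varepsilon$-weakly learnable.*
3. *Whenever $\mathcal C$ has a property $\beta\in W_\varepsilon$, there is a finite $\mathcal C_\beta\subseteq\mathcal C$ all of whose supersets have $\beta$.*

The definition and the next lemma apply equally to realizable and to 2-agnostic learning.

### 3.1. Countable compactness

**Lemma 4** *Suppose there is a scale sensitive dimension with slack factor $c$. If $\mathcal C$ is not $c\varepsilon$-weakly learnable, then some countable subclass of $\mathcal C$ is not $\varepsilon$-weakly learnable.*

**Proof** By condition 2, $\mathcal C$ has every property in $W_\varepsilon$. By condition 3, so does its countable subclass $\bigcup_{\beta\in W_\varepsilon}\mathcal C_\beta$. Apply condition 1. ∎

### 3.2. Distribution learning has no scale sensitive dimension

**Theorem 5 (Lechner and Ben-David, 2026, Theorem 10)** *For no $c\ge1$ does distribution learning have a scale sensitive dimension with slack factor $c$. This holds in both the realizable and the 2-agnostic case.*

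We derive it from the following strengthening of their Theorem 11.

**Theorem 6** *There are a domain $(\mathcal X,\Sigma)$ and a class $\mathcal C_{\mathrm{sets}}\subseteq\Delta(\mathcal X)$ with these properties.*

1. *For each learner $\mathcal A$ there is $p\in\mathcal C_{\mathrm{sets}}$ such that $d_{\mathrm{TV}}(\mathcal A(S),p)=1$ for all $S\in\mathcal X^*$. In particular, at every sample size the error is 1 with probability 1.*
2. *Each countable subclass can be learned from one sample point, with error 0 and with probability 1. It is also 2-agnostically PAC learnable.*

**Proof of Theorem 5** Let $\varepsilon=1/(2c)$. By part 1, $\mathcal C_{\mathrm{sets}}$ is not $c\varepsilon$-weakly learnable in the realizable case, and hence not in the 2-agnostic case. By part 2, all its countable subclasses are $\varepsilon$-weakly learnable in both cases. A dimension with slack factor $c$ would therefore contradict Lemma 4. ∎

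For Theorem 6, we show that any pairwise singular class with more members than its infinite domain has points will do. We then exhibit one.

## 4. A Lower Bound by Counting

**Theorem 7** *Let $\mathcal X$ be infinite, and let $\mathcal C\subseteq\Delta(\mathcal X)$ be pairwise singular with $|\mathcal C|>|\mathcal X|$. Then for each learner $\mathcal A$, some $p\in\mathcal C$ is at distance 1 from every output of $\mathcal A$.*

**Proof** Fix $q\in\Delta(\mathcal X)$ and an integer $k\ge1$. If distinct $p_1,\dots,p_n\in\mathcal C$ are within distance $1-1/k$ of $q$, then $q$ gives mass at least $1/k$ to each of the disjoint sets $E_1,\dots,E_n$ of Lemma 2. So $n\le k$. Taking the union over $k$, only countably many members of $\mathcal C$ are at distance less than 1 from $q$.

The learner has at most $|\mathcal X^*|=|\mathcal X|$ outputs. Hence at most $|\mathcal X|\cdot\aleph_0=|\mathcal X|$ members of $\mathcal C$ are at distance less than 1 from some output. Let $p$ be any other member. ∎

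## 5. An unlearnable class whose countable subclasses are learnable

### 5.1. Learning countable subclasses

**Lemma 8** *A countable pairwise singular class can be learned from one sample point, with error 0 and with probability 1. It is also 2-agnostically PAC learnable.*

**Proof** List the class as $p_1,p_2,\dots$ and take the sets $E_i$ of Lemma 2. The learner outputs $p_i$ if more than half of the sample lies in $E_i$, and outputs $p_1$ if there is no such $i$. Given one point drawn from $p_i$, it outputs $p_i$ almost surely.

Now let $p$ be arbitrary and put $\eta=\inf_i d_{\mathrm{TV}}(p,p_i)$. If $2\eta+\varepsilon\ge1$, every output is acceptable. Otherwise some $i$ has $d_{\mathrm{TV}}(p,p_i)<(1-\varepsilon)/2$, so $p(E_i)>(1+\varepsilon)/2$. For $j\ne i$ we get $d_{\mathrm{TV}}(p,p_j)\ge p(E_i)>1/2$, and therefore $d_{\mathrm{TV}}(p,p_i)=\eta$. By Hoeffding's inequality, the learner outputs $p_i$ from $m$ points with probability at least $1-e^{-m\varepsilon^2/2}$. ∎

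### 5.2. The counterexample class

Let $\mathcal X$ be the set of all countable subsets of $\mathbb R$. The class has one distribution $p_T$ for *every* set $T\subseteq\mathbb R$. Informally, a draw from $p_T$ is a countable subset of $T$ that almost surely contains any element of $T$ named in advance.

Call $B\subseteq\mathcal X$ **$T$-large** if there is a countable $K\subseteq T$ such that

$$\{x\in\mathcal X: K\subseteq x\subseteq T\}\subseteq B.$$

Let $\Sigma$ consist of the sets $B$ such that, for every $T\subseteq\mathbb R$, either $B$ or $\mathcal X\setminus B$ is $T$-large. For $B\in\Sigma$, put $p_T(B)=1$ if $B$ is $T$-large and $p_T(B)=0$ otherwise. Finally, let

$$\mathcal C_{\mathrm{sets}}=\{p_T:T\subseteq\mathbb R\}.$$

### 5.3. Proof of Theorem 6

**Proof** *$\Sigma$ is a σ-algebra and each $p_T$ is a probability measure.* A $T$-large set is nonempty, since it contains the point $x=K$. A countable intersection of $T$-large sets is $T$-large, as witnessed by the union of their sets $K$. In particular, two disjoint sets cannot both be $T$-large.

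Clearly $\Sigma$ contains $\mathcal X$ and is closed under complements, and $p_T(\mathcal X)=1$. Let $B_1,B_2,\ldots\in\Sigma$ have union $B$, and fix $T$. If some $B_n$ is $T$-large, so is $B$. If none is, then $\mathcal X\setminus B=\bigcap_n(\mathcal X\setminus B_n)$ is $T$-large. Thus $B\in\Sigma$ and $p_T(B)=\max_n p_T(B_n)$. When the $B_n$ are disjoint, at most one is $T$-large, so this maximum equals $\sum_n p_T(B_n)$.

*The class is pairwise singular.* For $r\in\mathbb R$, let $H_r=\{x\in\mathcal X:r\in x\}$. If $r\in T$, then $H_r$ is $T$-large (take $K=\{r\}$). If $r\notin T$, its complement is $T$-large (take $K=\emptyset$). So $H_r\in\Sigma$, and $p_T(H_r)=1$ exactly when $r\in T$. Distinct sets $T,T'$ differ at some $r$, and then $H_r$ has measure 1 under one of $p_T,p_{T'}$ and measure 0 under the other.

*The class is larger than the domain.* Every nonempty countable set of reals is the range of a sequence. So, by Cantor's theorem,

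$$|\mathcal X|\le|\mathbb R^{\mathbb N}|=|\mathbb R|<2^{|\mathbb R|}=|\mathcal C_{\mathrm{sets}}|.$$

Theorem 7 now gives part 1, and Lemma 8 gives part 2. ∎

This completes the proof of the main theorem.

## 6. A counterexample over a Euclidean domain

Distribution learning is often restricted to Borel distributions and *measurable* learners, those for which $S\mapsto\mathcal A(S)(B)$ is Borel for each Borel set $B$. The theorem has a short proof in this setting too. It uses the principle behind the secret sharing scheme of Shamir (1979): $m$ values of a polynomial of degree at most $m$ leave one parameter free.

Take the domain $[0,1]\times\mathbb R$ with its Borel sets. For a real polynomial $f$, let $p_f$ be the law of $(U,f(U))$, where $U$ is uniform on $[0,1]$. Let $\mathcal C_{\mathrm{poly}}$ be the class of all $p_f$.

**Theorem 9** *The class $\mathcal C_{\mathrm{poly}}$ is pairwise singular. For each measurable learner $\mathcal A$ and each $m$, some $p_f\in\mathcal C_{\mathrm{poly}}$ satisfies*

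$$\mathbb P_{S\sim p_f^m}\big[d_{\mathrm{TV}}(\mathcal A(S),p_f)=1\big]=1.$$

**Proof** Distinct polynomials agree at finitely many points. So the graph of $f$ has measure 1 under $p_f$ and measure 0 under every other member of the class.

Let $V\cong\mathbb R^{m+1}$ be the space of polynomials of degree at most $m$. For $f\in V$ and $u\in[0,1]^m$, write $S(f,u)=((u_i,f(u_i)))_{i\le m}$, and let

$$N=\{(f,u):d_{\mathrm{TV}}(\mathcal A(S(f,u)),p_f)<1\}.$$

This set is Borel. Indeed, $\mathcal A(S(f,u))(B)$ and $p_f(B)$ are Borel functions of $(f,u)$ for each $B$, and the supremum defining $d_{\mathrm{TV}}$ may be taken over a countable algebra that generates the Borel sets.

Fix $u$ and put $w(z)=\prod_{i\le m}(z-u_i)$. All polynomials on a line $\{f+tw:t\in\mathbb R\}$ in $V$ give the same sample, and hence the same output $q$. With the sample points removed, their graphs are pairwise disjoint, and each still has measure 1 under its own distribution. Only countably many of these sets have positive mass under $q$. So $(f+tw,u)\in N$ for only countably many $t$.

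By Fubini's theorem, $\{f:(f,u)\in N\}$ is therefore Lebesgue null for every $u$. By Fubini's theorem again, $\{u:(f,u)\in N\}$ is null for almost every $f$. Any such $f$ is as required. ∎

The learner in Lemma 8 is measurable. So the proof of Theorem 5, with $\mathcal C_{\mathrm{poly}}$ in place of $\mathcal C_{\mathrm{sets}}$, also rules out a scale sensitive dimension for measurable learning of Borel distributions on $[0,1]\times\mathbb R$.

## Appendix A. Measurability over Euclidean domains

Theorem 11 of Lechner and Ben-David (2026) is stated for all learners. Its proof integrates the learner's error jointly over targets and samples, and so uses measurability implicitly. The next proposition shows that some such assumption is needed on any uncountable Polish space with its Borel sets. This includes their domain, a countable disjoint union of closed balls. The argument adapts the classical construction of a Bernstein set.

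**Proposition 10** *Let $\mathcal X$ be an uncountable Polish space with its Borel sets. There is a map $\mathcal A:\mathcal X\to\Delta(\mathcal X)$ such that no $p\in\Delta(\mathcal X)$ satisfies $d_{\mathrm{TV}}(\mathcal A(z),p)=1$ for $p$-almost every $z$.*

**Proof** There are continuum many Borel sets and Borel probability measures on $\mathcal X$, and every uncountable Borel set has continuum many points (Kechris, 1995). Well-order the pairs $(p,B)$, with $p\in\Delta(\mathcal X)$ and $B$ an uncountable Borel set, so that each pair has fewer than continuum many predecessors. By recursion, choose pairwise distinct points $z_{p,B}\in B$. Writing $\delta_z$ for the point mass at $z$, set $\mathcal A(z)=(\delta_z+p)/2$ if $z=z_{p,B}$, and $\mathcal A(z)=\delta_z$ at all other points.

Let $B$ be any Borel set with $p(B)=1$. If $B$ is uncountable, the error at $z_{p,B}\in B$ is at most $1/2$. If $B$ is countable, it contains an atom $z$ of $p$. This point is also an atom of $\mathcal A(z)$, so the error at $z$ is less than 1. Thus the error is not identically 1 on any set of full measure. ∎

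So error 1 with probability 1 requires either a restriction on the learner, as in Theorem 9, or a domain that is not standard Borel, as in Theorem 6.
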